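\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[margin=1.1in]{geometry}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\ox}{\bar{x}}
\newcommand{\ot}{\bar{t}}
\newcommand{\tx}{\tilde{x}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\bd}{\operatorname{bd}}
\newcommand{\eop}{\hfill$\square$\medskip}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Example}[Theorem]{Example}
\numberwithin{equation}{section}

\begin{document}

\begin{center}
\textbf{A SHORT PROOF OF THE SUBDIFFERENTIAL FORMULAS\\
FOR DIRECTIONAL MINIMAL TIME FUNCTIONS}\\[2ex]
Claude. Autonomous unpublished manuscript
\end{center}

{\small\noindent\textbf{Abstract.} Nam and Z\u{a}linescu described the subgradients of a directional minimal time function by normals to the target at the point of first contact. We obtain their convex, Dini--Hadamard, H\"older and Fr\'echet formulas from one elementary argument. It works in any normed space, treats points inside and outside the target together, and does not need their lower calmness hypothesis. The limiting and singular formulas follow, again without calmness. We also give a self-contained proof of their characterization of local Lipschitz continuity and recover their optimality conditions for location problems.}

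\medskip
\noindent\textbf{Key words.} Directional minimal time function, subdifferential, normal cone, calmness, Lipschitz continuity.

\section{Introduction and Preliminaries}

Consider a nonempty closed subset $\Omega$ of a real normed space $X$ and a vector $v\neq0$. A point that leaves $x$ with velocity $v$ first meets $\Omega$ at the time
\begin{equation}\label{T}
T(x)=T_v(x;\Omega):=\inf\{t\geq0\mid x+tv\in\Omega\},
\end{equation}
and, if this time is finite, at the place $\Pi(x):=x+T(x)v$. The main result of Nam and Z\u{a}linescu \cite{nz} is that the subgradients of $T$ at $\ox$ are the normals $x^*$ to $\Omega$ at $\Pi(\ox)$ satisfying
\[
\la x^*,v\ra\geq-1\ \text{ if }\ox\in\Omega,\qquad
\la x^*,v\ra=-1\ \text{ if }\ox\notin\Omega.
\]
It is stated in \cite[Section 3]{nz} as a series of theorems, according to the subdifferential and the position of $\ox$. The convex case is proved by Fenchel conjugation, the Dini--Hadamard case by computing directional derivatives, and the H\"older case by two separate remainder estimates, which also serve as the model for the Fr\'echet case. For nonconvex $\Omega$ and $\ox\notin\Omega$, equality is obtained when $T$ is \emph{lower calm}, that is, $T(x)-T(\ox)\geq-\ell\|x-\ox\|$ for some $\ell$ and all $x$ near $\ox$. The limiting case needs a geometric condition as well.

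Theorems \ref{main} and \ref{lim} below give this result without calmness. The proof uses no conjugate, no formula for the directional derivative and no result from the literature. Its idea is a change of scale. If the subgradient inequality for $x^*$ fails at $\ox+h$ by the amount $g>0$, then
\begin{equation}\label{idea}
\Pi(\ox+h)-\Pi(\ox)=\big(h+\la x^*,h\ra v\big)-gv.
\end{equation}
Calmness serves in \cite{nz} to bound the left side by a multiple of $\|h\|$. We measure it against $g$ instead. Since it is a linear function of $(h,g)$, nothing remains to be estimated, whichever subdifferential is considered.

Several ingredients are borrowed. Projecting a violating sequence onto $\Omega$ comes from the proofs of \cite[Proposition 3.13 and Theorem 3.14]{nz}, and our passage to the limit condenses the one in \cite{nz}. The easy inclusion is the usual one for infimal convolutions; see \cite[Proposition 4.4]{nc1}. Working on the graph of $T$ is in the spirit of the description of subgradients by coderivatives \cite[Theorem 1.80]{mor}. The closest later work concerns bounded convex dynamics. There, calmness was removed from a formula of \cite{mn} by Sun and He for Fr\'echet subgradients and by Nam and Cuong for $\varepsilon$-subgradients; see \cite[Theorem 5.2 and Corollary 5.3]{nc2}. That formula involves normals to the sublevel set $\{T\leq T(\ox)\}$ rather than to $\Omega$. The proof in \cite{nc2} first derives a calmness estimate by an intermediate value argument and then repeats the proof of \cite{mn}; neither step occurs here. For other extensions of (\ref{T}), see \cite{dps,it,nq}.

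\medskip
We use the same constructions as \cite{nz}. Given $\psi:X\to(-\infty,\infty]$, $\ox\in\dom\psi$ and $x^*\in X^*$, define the \emph{excess}
\[
e(h):=\la x^*,h\ra-\psi(\ox+h)+\psi(\ox)\in[-\infty,\infty).
\]
Then $x^*$ belongs to the Fr\'echet subdifferential $\widehat\partial\psi(\ox)$, the $s$-H\"older subdifferential $\partial_s\psi(\ox)$ (where $s>0$), or the Dini--Hadamard subdifferential $\partial^-\psi(\ox)$ when, respectively,
\begin{itemize}
\item[(F)] for every $\varepsilon>0$, $\ e(h)\leq\varepsilon\|h\|$ for all $h$ near $0$;
\item[(H)] for some $\sigma>0$, $\ e(h)\leq\sigma\|h\|^{1+s}$ for all $h$ near $0$;
\item[(D)] for every $u\in X$, $\ \limsup_{t\downarrow0,\,u'\to u}e(tu')/t\leq0$.
\end{itemize}
The symbol $\partial_\bullet$ stands for any one of the three. Applying it to the indicator function of $\Omega$ at $\omega\in\Omega$ gives the corresponding normal cone $N_\bullet(\omega;\Omega)$, written $\widehat N$, $N_s$ or $N^-$. In particular, $N^-$ is the polar of the contingent cone.

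The limiting subdifferential $\partial\psi(\ox)$ consists of the weak$^*$ limits of sequences $x_k^*\in\widehat\partial\psi(x_k)$ with $x_k\to\ox$ and $\psi(x_k)\to\psi(\ox)$. Taking instead the weak$^*$ limits of $\lambda_kx_k^*$ with $0<\lambda_k\to0$ gives the singular subdifferential $\partial^\infty\psi(\ox)$. The limiting normal cone $N(\omega;\Omega)$ consists of the weak$^*$ limits of sequences $x_k^*\in\widehat N(\omega_k;\Omega)$ with $\Omega\ni\omega_k\to\omega$.

\medskip
Section 2 contains two elementary facts, and Section 3 proves the subdifferential formulas. Sections 4 and 5 treat their two applications in \cite{nz}, to Lipschitz continuity and to location problems.

From now on $X$, $\Omega$ and $v$ are as above. For $\ox\in\dom T$ we put $\ot:=T(\ox)$ and $\tx:=\Pi(\ox)$. We also write $\Omega_\infty:=\{u\in X\mid\Omega+\R_+u\subseteq\Omega\}$, $\{v\}^+:=\{x^*\in X^*\mid\la x^*,v\ra\geq0\}$ and, for $\lambda\geq0$,
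\[
C_\lambda(t):=\begin{cases}
\{x^*\in X^*\mid\la x^*,v\ra\geq-\lambda\}&\text{if }t=0,\\
\{x^*\in X^*\mid\la x^*,v\ra=-\lambda\}&\text{if }t>0.
\end{cases}
\]

\section{General Properties}

\begin{Proposition}\label{lsc}
One has $\Pi(x)\in\Omega$ for all $x\in\dom T$; in particular, $T(x)=0$ exactly when $x\in\Omega$. The function $T$ is lower semicontinuous.
\end{Proposition}
Proof: The set in (\ref{T}) is closed, so it contains its infimum when nonempty. If $x_k\to x$ and $T(x_k)\to t<\infty$, then $x+tv=\lim\Pi(x_k)\in\Omega$, whence $T(x)\leq t$. \eop

We next put the negations of (F), (H) and (D) in a common form. A sequence $(h_k,g_k)$ in $X\times(0,\infty)$ tending to $(0,0)$ is called a \emph{test sequence} if
\begin{itemize}
\item in case (F), $h_k/g_k$ is bounded;
\item in case (H), $h_k/g_k^{1/(1+s)}\to0$;
\item in case (D), $h_k/g_k$ has a convergent subsequence.
\end{itemize}
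For instance, $(w/k,\gamma/k)$ is a test sequence in all three cases whenever $w\in X$ and $\gamma>0$.

\begin{Lemma}\label{test}
{\rm(1)} One has $x^*\notin\partial_\bullet\psi(\ox)$ if and only if $e(h_k)\geq g_k$ along some test sequence. In particular, $x^*\notin N_\bullet(\omega;\Omega)$ if and only if $\omega+h_k\in\Omega$ and $\la x^*,h_k\ra\geq g_k$ along some test sequence.\\[1ex]
{\rm(2)} Let $A:X\to X$ be linear and bounded and let $w\in X$. If $(h_k,g_k)$ is a test sequence and $g_k\leq g_k'\to0$, then $(Ah_k+g_k'w,\,g_k')$ is a test sequence.
\end{Lemma}
Proof: (1) If (F), (H) or (D) fails, we find $h_k$ with $\|h_k\|\leq1/k$ and, respectively,
\[
e(h_k)>\varepsilon\|h_k\|,\qquad e(h_k)>k\|h_k\|^{1+s},\qquad e(h_k)>\varepsilon t_k,
\]
where $\varepsilon>0$ is fixed and, in the last case, $0<t_k\to0$ and $h_k/t_k$ converges. Since $e(0)=0$, we have $h_k\neq0$. Take the right side as $g_k$.

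Conversely, let $e(h_k)\geq g_k$ along a test sequence. Then (F) would give $1\leq\varepsilon\sup_k\|h_k\|/g_k$ for every $\varepsilon>0$, and (H) would give $1\leq\sigma\|h_k\|^{1+s}/g_k\to0$. Condition (D), with $t=g_k$ and $u'=h_k/g_k$ along a subsequence, would give $1\leq0$.

(2) Let $\alpha:=1/(1+s)$ in case (H) and $\alpha:=1$ otherwise. The claim follows from
\[
\frac{Ah_k+g_k'w}{(g_k')^\alpha}=\Big(\frac{g_k}{g_k'}\Big)^{\alpha}A\Big(\frac{h_k}{g_k^\alpha}\Big)+(g_k')^{1-\alpha}w,
\]
because $g_k/g_k'$ stays in the compact interval $[0,1]$. \eop

\section{Generalized Differentiation Properties}

\subsection{Fr\'echet, H\"older and Dini--Hadamard subgradients}

The following statement contains Theorems 3.8, 3.11, 3.14, 3.16 and the general formulas of Propositions 3.13, 3.15 of \cite{nz}.

\begin{Theorem}\label{main}
For every $\ox\in\dom T$ and each of the three subdifferentials,
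\[
\partial_\bullet T(\ox)=N_\bullet(\tx;\Omega)\cap C_1(\ot).
\]
\end{Theorem}
Proof: Fix $x^*\in X^*$, let $e$ be the excess of $T$ at $\ox$, and put $c:=1+\la x^*,v\ra$. Observe that
\begin{equation}\label{c}
x^*\in C_1(\ot)\quad\Longleftrightarrow\quad c\tau\geq0\ \text{ for all }\tau\geq-\ot.
\end{equation}

If $\tx+h\in\Omega$ and $\tau\geq-\ot$, then $T(\ox+h-\tau v)\leq\ot+\tau$ by (\ref{T}), that is,
\begin{equation}\label{easy}
e(h-\tau v)\geq\la x^*,h\ra-c\tau.
\end{equation}
Taking $\tau=0$, we see that a test sequence which excludes $x^*$ from $N_\bullet(\tx;\Omega)$ in Lemma \ref{test}(1) also excludes it from $\partial_\bullet T(\ox)$. If $c\tau<0$ for some $\tau\geq-\ot$, the test sequence $(-\tau v/k,-c\tau/k)$ does the same, by (\ref{easy}) with $(0,\tau/k)$ in place of $(h,\tau)$. This proves the inclusion $\subseteq$.

Now let $x^*\in C_1(\ot)\setminus\partial_\bullet T(\ox)$, and take a test sequence $(h_k,g_k)$ with $g_k':=e(h_k)\geq g_k$. Since $g_k'>0$ and $T$ is lower semicontinuous, $g_k'\to0$. Put
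\[
\tau_k:=T(\ox+h_k)-\ot=\la x^*,h_k\ra-g_k',\qquad
h_k':=h_k+\tau_kv=\big(h_k+\la x^*,h_k\ra v\big)-g_k'v.
\]
By Lemma \ref{test}(2), $(h_k',g_k')$ is a test sequence. As $\tau_k\geq-\ot$, Proposition \ref{lsc} and (\ref{c}) give
\[
\tx+h_k'=\Pi(\ox+h_k)\in\Omega,\qquad\la x^*,h_k'\ra=g_k'+c\tau_k\geq g_k'.
\]
Hence $x^*\notin N_\bullet(\tx;\Omega)$, which proves the inclusion $\supseteq$. \eop

The variants recorded in \cite{nz} for convex targets, for recession directions, and for the scalarization function $\varphi(x):=\inf\{t\in\R\mid x+tv\in\Omega\}$ are special cases.

\begin{Corollary}\label{cor}
{\rm(1)} If $\Omega$ is convex, then $T$ is convex, and Theorem {\rm\ref{main}} holds for the subdifferential and normal cone of convex analysis.\\[1ex]
{\rm(2)} If $v\in\Omega_\infty$ and $\ox\in\Omega$, then
$\partial_\bullet T(\ox)=\{x^*\in N_\bullet(\ox;\Omega)\mid-1\leq\la x^*,v\ra\leq0\}$.\\[1ex]
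{\rm(3)} If $v\in\Omega_\infty$ and $\varphi(\ox)\in\R$, then
$\partial_\bullet\varphi(\ox)=\{x^*\in N_\bullet(\ox+\varphi(\ox)v;\Omega)\mid\la x^*,v\ra=-1\}$.
\end{Corollary}
Proof: (1) Convexity follows from $\theta\Pi(x)+(1-\theta)\Pi(y)\in\Omega$ for $x,y\in\dom T$ and $\theta\in[0,1]$. For convex data the Fr\'echet constructions are those of convex analysis.

(2) If $\la x^*,v\ra>0$, the test sequence $(v/k,\la x^*,v\ra/k)$ excludes $x^*$ from $N_\bullet(\ox;\Omega)$.

(3) Fix $a>-\varphi(\ox)$. Since $v\in\Omega_\infty$, we have $T(x-av)=\max\{\varphi(x)+a,0\}$ for all $x$. The left side is positive at $\ox$, hence near $\ox$ by lower semicontinuity. So $\varphi=T(\cdot-av)-a$ near $\ox$, and we apply Theorem \ref{main} at $\ox-av$. \eop

\subsection{Limiting and singular subgradients}

For $\ox\notin\Omega$, \emph{property $P$} around $\tx$ with radius $\ot$ is the requirement from \cite{nz} that $\omega-tv\notin\Omega$ for all $t\in(0,\ot\,]$ and all $\omega\in\bd\Omega$ near $\tx$. Equivalently,
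\begin{equation}\label{P}
T(\omega-\ot v)=\ot\quad\text{for all }\omega\in\bd\Omega\text{ near }\tx.
\end{equation}
The next statement contains Theorems 3.18--3.21 of \cite{nz}.

\begin{Theorem}\label{lim}
For every $\ox\in\dom T$,
\[
\partial T(\ox)\subseteq N(\tx;\Omega)\cap C_1(\ot),\qquad
\partial^\infty T(\ox)\subseteq N(\tx;\Omega)\cap C_0(\ot).
\]
If $\ox\in\Omega$, both inclusions are equalities. If $\ox\notin\Omega$ and {\rm(\ref{P})} holds, the first is an equality.
\end{Theorem}
Proof: Let $\lambda:=1$ for $\partial T$ and $\lambda:=0$ for $\partial^\infty T$. In either case the subgradients are the weak$^*$ limits of $\lambda_kx_k^*$, where $0<\lambda_k\to\lambda$, $x_k\to\ox$, $T(x_k)\to\ot$ and $x_k^*\in\widehat\partial T(x_k)$. By Theorem \ref{main}, the last condition means that
\[
\lambda_kx_k^*\in\widehat N(\Pi(x_k);\Omega)\cap C_{\lambda_k}(T(x_k)).
\]
Both inclusions follow, since $\Pi(x_k)\to\tx$ and, if $\ot>0$, $T(x_k)>0$ for large $k$.

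Conversely, let $x^*\in C_\lambda(\ot)$ be the weak$^*$ limit of $y_k^*\in\widehat N(\omega_k;\Omega)$, where $\Omega\ni\omega_k\to\tx$. Put $x_k:=\omega_k-\ot v\to\ox$. If $\ot=0$, let $\lambda_k:=\max\{\lambda+1/k,-\la y_k^*,v\ra\}$. If $\ot>0$, $\lambda=1$ and (\ref{P}) holds, let $\lambda_k:=-\la y_k^*,v\ra$; here $y_k^*\neq0$ for large $k$, so $\omega_k\in\bd\Omega$. In both cases $\lambda_k\to\lambda$, and for large $k$ we have $\lambda_k>0$, $T(x_k)=\ot$, $\Pi(x_k)=\omega_k$ and $y_k^*\in C_{\lambda_k}(\ot)$. Thus $x_k^*:=y_k^*/\lambda_k$ is a sequence of the required kind. \eop

\begin{Example}{\rm Unlike calmness, condition (\ref{P}) cannot simply be deleted. In $\R^2$, let $\Omega:=(\R\times\{0\})\cup\R_+(1,1)$, $v:=(0,1)$ and $\ox:=(0,-1)$. Near $\ox$ one has $T(a,b)=-b$, so $\partial T(\ox)=\{(0,-1)\}$, whereas $(1,-1)\in N(\tx;\Omega)\cap C_1(\ot)$.}
\end{Example}

\section{Lipschitz Properties}

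The theorem below is \cite[Theorem 4.7]{nz}. Its proof there, like that of its extension in \cite{nl}, rests on the criterion that a lower semicontinuous function on $\R^n$ is locally Lipschitz where its singular subdifferential is $\{0\}$ \cite[Theorem 9.13]{rw}. Minimizing a function of one real variable is enough. The hypothesis is a form of Petrov's condition, and the underlying idea, that it makes the distance to the target decrease at a fixed rate, is classical in time optimal control; see \cite{vel,wz}.

\begin{Theorem}\label{lip}
Let $X$ be finite dimensional and let $\ox\in\dom T$. If $\{v\}^+\cap N(\tx;\Omega)=\{0\}$, then $T$ is Lipschitz continuous around $\ox$. The converse is true if $\ox\in\Omega$ or $v\in\Omega_\infty$.
\end{Theorem}
Proof: We may take the norm to be Euclidean. There are $\kappa,\delta>0$ such that
\begin{equation}\label{petrov}
\la n,v\ra<-\kappa\quad\text{whenever }\omega\in\Omega,\ \|\omega-\tx\|\leq\delta,\ n\in\widehat N(\omega;\Omega),\ \|n\|=1;
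\end{equation}
otherwise the exceptions for $\kappa=\delta=1/k$ would cluster at a unit vector of $\{v\}^+\cap N(\tx;\Omega)$.

Let $d$ be the distance to $\Omega$, and let $U$ be the ball about $\tx$ of radius $\delta/(2+\|v\|/\kappa)$. Given $z\in U$, let $t$ minimize the continuous coercive function $f(r):=d(z+rv)+\kappa r$ on $[0,\infty)$, and let $\omega\in\Omega$ be nearest to $y:=z+tv$. Then
\[
\|y-\omega\|+\kappa t=f(t)\leq f(0)=d(z)\leq\|z-\tx\|,
\]
so $\|\omega-\tx\|\leq\|\omega-y\|+t\|v\|+\|z-\tx\|\leq\delta$. Suppose that $y\neq\omega$. Since $2\la y-\omega,\omega'-\omega\ra\leq\|\omega'-\omega\|^2$ for all $\omega'\in\Omega$, the vector $n:=(y-\omega)/\|y-\omega\|$ lies in $\widehat N(\omega;\Omega)$. By (\ref{petrov}),
\[
f(t+r)\leq\|y-\omega+rv\|+\kappa(t+r)=f(t)+r\big(\la n,v\ra+\kappa\big)+o(r)<f(t)
\]
for small $r>0$, which is impossible. So $y\in\Omega$, and $T(z)\leq t\leq d(z)/\kappa$.

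Consequently, if $x\in\dom T$ and $x'+T(x)v\in U$, then (\ref{T}) and $x+T(x)v\in\Omega$ give
\begin{equation}\label{L}
T(x')\leq T(x)+T\big(x'+T(x)v\big)\leq T(x)+\|x'-x\|/\kappa.
\end{equation}
With $x=\ox$, this and Proposition \ref{lsc} show that $T$ is finite near $\ox$ and continuous at $\ox$. Hence $x'+T(x)v\in U$ for all $x,x'$ near $\ox$, and (\ref{L}) is the Lipschitz estimate.

Conversely, let $T$ be Lipschitz around $\ox$. Its Fr\'echet subgradients at nearby points are bounded by the Lipschitz constant, so $\partial^\infty T(\ox)\subseteq\{0\}$. If $\ox\in\Omega$, Theorem \ref{lim} gives the conclusion. If $v\in\Omega_\infty$, then $T(z)=\max\{T(z-\ot v)-\ot,0\}$ for all $z$. Thus $T$ is Lipschitz around $\tx\in\Omega$, and the previous case applies at $\tx$. \eop

\section{Applications to Location Problems}

For completeness we deduce the optimality conditions of \cite[Theorems 5.3 and 5.4]{nz}. This last step is the same as in \cite{nz}. Let $\Omega_0,\ldots,\Omega_n\subseteq X$ be nonempty and closed, let $v_1,\ldots,v_n\neq0$, and write $T_i:=T_{v_i}(\cdot;\Omega_i)$. The problem is to
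\begin{equation}\label{loc}
\text{minimize }S(x):=T_1(x)+\cdots+T_n(x)\ \text{ over }x\in\Omega_0.
\end{equation}
We use the inclusion $\partial(\psi_1+\psi_2)(\ox)\subseteq\partial\psi_1(\ox)+\partial\psi_2(\ox)$ for functions finite at $\ox$, in two standard forms. It holds for limiting subdifferentials if $X$ is an Asplund space, $\psi_1$ is Lipschitz around $\ox$ and $\psi_2$ is lower semicontinuous \cite[Theorem 3.36]{mor}. It holds with equality for the subdifferentials of convex analysis if both functions are convex and $\psi_1$ is continuous at a point where both are finite (the Moreau--Rockafellar theorem).

\begin{Theorem}
For $\ox\in\Omega_0\cap\dom S$, consider the condition that there exist
\begin{equation}\label{opt}
x_i^*\in N(\ox+T_i(\ox)v_i;\Omega_i),\quad i=1,\ldots,n,\qquad\text{with}\qquad-\sum_{i=1}^nx_i^*\in N(\ox;\Omega_0),
\end{equation}
such that $\la x_i^*,v_i\ra\geq-1$ for all $i$, with equality when $\ox\notin\Omega_i$.\\[1ex]
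{\rm(1)} If $X$ is Asplund and each $T_i$ is Lipschitz around $\ox$, the condition is necessary for $\ox$ to solve {\rm(\ref{loc})}.\\[1ex]
{\rm(2)} If all the sets are convex and the $T_i$ are continuous at a common point of $\Omega_0\cap\dom S$, the condition, with the normal cones of convex analysis, is necessary and sufficient.
\end{Theorem}
Proof: Let $\psi$ be the sum of $S$ and the indicator function of $\Omega_0$. Optimality implies $0\in\partial\psi(\ox)$, and repeated use of the sum rule gives $0\in\sum_i\partial T_i(\ox)+N(\ox;\Omega_0)$. In the convex case both steps are equivalences. Apply Theorem \ref{lim} for (1) and Corollary \ref{cor}(1) for (2). \eop

\end{document}
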